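# ORTHOGONAL MULTIPLE CUTS CAN SLOW DOWN THE ANALYTIC CENTER CUTTING PLANE METHOD FOR SEMIDEFINITE FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toh, Zhao, and Sun proved that the analytic center method with at most $p\le m$ cuts per oracle call finds a point of a convex set of $m\times m$ matrices after $O^*(m^3\tau p/\epsilon^2)$ cuts. Here the set contains a ball of radius $\epsilon$, and $\tau\in[1,p]$ measures how far the cuts of one call are from being orthogonal in the local metric. We show that the factor $\tau$ can be deleted. We also show that the remaining bound is tight up to logarithms when $\epsilon\le 1/m$, $p\le m^2$, and $\ln^\kappa(m/\epsilon)\le m$, where $\kappa$ is a large absolute constant. In this range, for every deterministic choice of approximate centers, there is an instance with $\tau=1$ and batches of varying size that requires $m^3p/(\epsilon^2\ln^\kappa(m/\epsilon))$ oracle calls. On this instance, keeping only one cut from each call reduces the number of calls by a factor $p$, up to logarithms.

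**Key words.** analytic center, cutting plane methods, multiple cuts, semidefinite programming, lower bounds

**AMS subject classifications.** 90C22, 90C25, 90C60

## 1. Introduction.

Let $\mathcal S^m$ be the space of symmetric $m\times m$ matrices, and let $\Omega_0=\{Y\in\mathcal S^m: 0\preceq Y\preceq I\}$. A convex set $\Gamma\subset\Omega_0$ contains a Frobenius ball of radius $\epsilon$ and is known through an oracle. At a point outside $\Gamma$, the oracle returns at most $p$ linear cuts through that point. The analytic center cutting plane method keeps all the cuts and queries an approximate analytic center of the set they define.

For single cuts in $\mathbb R^m$, Goffin, Luo, and Ye [3] obtained the bound $O^*(m^2/\epsilon^2)$, where $O^*$ hides logarithms. Ye [11] and Goffin and Vial [4] bounded the number of cuts by $O^*(m^2p^2/\epsilon^2)$ for general $p$. Luo [6] stated a bound linear in $p$ for a weighted method with shallow cuts, but its proof is reported in [10] to be incomplete.

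In $\mathcal S^m$, Sun, Toh, and Zhao [9] obtained $O^*(m^3/\epsilon^2)$ for single cuts. Toh, Zhao, and Sun [10] obtained $O^*(m^3\tau p/\epsilon^2)$ under two further assumptions, for which we retain their labels.

**A4.** $p\le m$.

**A5.** At each call, the Gram matrix of the unit normals of the new cuts, taken with respect to the inverse Hessian at the analytic center, has largest eigenvalue at most $\tau$ times its mean eigenvalue.

They attribute the improvement from $p^2$ to $p$ to the admission of well-conditioned batches only. This leaves two questions. Is that selection needed for the improvement? And is the remaining factor $p$, which makes the bound worse than for single cuts, a defect of the analysis?

Both answers are negative. Without A4 or A5, the method stops after $O(m^3p\,\epsilon^{-2}\ln(2p/\epsilon))$ cuts (Theorem 5.3). Conversely, suppose that $\epsilon\le1/m$, $p\le m^2$, and $\ln^\kappa(m/\epsilon)\le m$. Then the method can be forced to make $m^3p/(\epsilon^2\ln^\kappa(m/\epsilon))$ *oracle calls*, although A5 holds with $\tau=1$ (Theorem 5.2). Thus, for $\epsilon=m^{-a}$ and $p=\lfloor m^b\rfloor$ with $a\ge1$ and $0\le b\le2$, the worst-case numbers of calls and of cuts are both $m^{3+2a+b+o(1)}$, whatever the value of $\tau$.

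We know of no published lower bound that matches any of the estimates above. Ours concerns this particular method and an adversarial oracle. Methods that drop cuts can have logarithmic dependence on $1/\epsilon$ [1, 5].

The upper bound uses the potential and determinant arguments of [3, 7, 10, 11], with a new estimate for one iteration. The lower bound exploits the influence of redundant inequalities on a logarithmic barrier, which was used for central paths in [2].

We write $A\bullet Y=\operatorname{Tr}(AY)$ and $\bar m=m(m+1)/2$. Euclidean and Frobenius norms are both denoted by $\|\cdot\|$. The letters $c$ and $C$ stand for positive absolute constants.

Section 2 collects facts about centers. Section 3 constructs the oracle, and section 4 follows the centers that it produces. Section 5 derives the complexity bounds.

## 2. The method and its centers.

We identify a cut with its slack, an affine function $s$ that vanishes at the query point and is nonnegative on $\Gamma$. The cuts $s_j$ returned before iteration $k$ define
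$$\Omega_k=\{Y\in\Omega_0: s_j(Y)\ge0\ \ \forall j\},\qquad \phi_k(Y)=-\ln\det Y-\ln\det(I-Y)-\sum_j\ln s_j(Y).$$
Rescaling a cut changes $\phi_k$ only by a constant, so we normalize cuts only when necessary.

Let $\bar Y_k$ be the minimizer of $\phi_k$, called the *center*. Put $\phi_k^*=\phi_k(\bar Y_k)$ and $\bar H_k=\nabla^2\phi_k(\bar Y_k)$. The *multiplier* of a cut is $\lambda_j=1/s_j(\bar Y_k)$. Let $\nu_k$ be $2m$ plus the number of cuts. We use the inequality $\nabla^2\phi_0\succeq8I$ from [10, Lemma 4.4].

At iteration $k$, the method chooses a *query* $Y_k$ at which the Newton decrement of $\phi_k$ is less than $1-\sqrt3/2$. If $Y_k\notin\Gamma$, it adds the $p_k\le p$ cuts returned. The algorithm of [10] is one way of choosing these queries. For a cut returned at iteration $k$, put $\rho_j=s_j(\bar Y_{k+1})$.

Let $\omega(y)=y-1-\ln y$. Since $\nabla\phi_k(\bar Y_k)=0$,
$$\phi_k(Y)-\phi_k^*=\big[\phi_0(Y)-\phi_0(\bar Y_k)-\nabla\phi_0(\bar Y_k)\bullet(Y-\bar Y_k)\big]+\sum_j\omega(\lambda_js_j(Y)). \tag{2.1}$$
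Every term on the right is nonnegative.

**LEMMA 2.1.**

(i) *We have $\phi_k(Y_k)\le\phi_k^*+1$, $\|Y_k-\bar Y_k\|\le0.08$, and $4/5\le\lambda_js_j(Y_k)\le6/5$.*

(ii) *We have $\sum_j\lambda_js_j(Y)\le\nu_k$ for all $Y\in\Omega_0$.*

(iii) *We have $\nabla\phi_k(\bar Y_{k+1})\bullet(\bar Y_{k+1}-Y_k)=p_k$. With the sum taken over the new cuts,*
$$0\le\phi_k(\bar Y_{k+1})-\phi_k^*=\phi^*_{k+1}-\phi_k^*+\sum\ln\rho_j\le2p_k .$$

(iv) *For $l>k$, we have $\phi_k(\bar Y_l)-\phi_k^*\le(\nu_l-\nu_k)(2+\ln\nu_l)$.*

*Proof.* For a self-concordant function, a point with decrement $\delta<1/2$ has optimality gap at most $-\delta-\ln(1-\delta)$. Its distance from the minimizer, in the Hessian norm at the minimizer, is at most $\delta/(1-2\delta)$ [8, section 4.1]. In our case this distance is below $1/5$, which gives (i).

The affine function $\sum_j\lambda_js_j(Y)+\bar Y_k^{-1}\bullet Y+(I-\bar Y_k)^{-1}\bullet(I-Y)$ has zero gradient and equals $\nu_k$ at $\bar Y_k$. This gives (ii).

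Optimality gives $\nabla\phi_k(\bar Y_{k+1})=\sum\nabla s_j/\rho_j$, and the new cuts vanish at $Y_k$. This proves the first assertion of (iii). Convexity and (i) give the second.

For (iv), sum (iii) and use $s_j(\bar Y_l)\le\nu_l\rho_j$, which follows from (ii). □

## 3. Construction of the oracle.

The oracle prolongs the run by ensuring that most new cuts have $\rho_j$ well above $\epsilon$. It uses three devices.

- The run is divided into epochs. Each epoch presses the center toward the cuts of earlier epochs, which allows its own cuts to become slack.
- Within an epoch, a nested schedule makes the slack of a batch grow at least like the square root of its age, up to logarithms. Its contribution to the Hessian fades, and its direction can be reused.
- A batch consists of perturbed copies of one cut whose normal is very short in the local dual norm. Small perturbations therefore suffice to make the copies orthogonal.

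Let $L$ be the least even integer with $L\ge\ln(m/\epsilon)$, and put
$$B=L^{10},\qquad K=B^8,\qquad w=\lfloor m/K^{10}\rfloor,\qquad R=\sqrt{w/2},\qquad\sigma=30\epsilon .$$
Until Theorem 5.2 we assume that
$$\epsilon\le1/m,\qquad p\le m^2,\qquad m\ge K^{20},\qquad L\text{ is sufficiently large}. \tag{3.1}$$
The notation $o(1)$ refers to $L\to\infty$.

**Coordinates.** Partition the indices into three blocks $O,X,Z$ of order $m_0=\lfloor m/4\rfloor$, then $L^4$ *epoch blocks* of order $w(LK^4+2)$, and a remainder. In block $X$, fix orthonormal coordinates $\chi$ for $Y-I/2$. In an epoch block, consider the isometry
$$E(h)=\frac1{\sqrt{2w}}\,I_w\otimes\begin{pmatrix}0&h^T\\h&0\end{pmatrix},\qquad h\in\mathbb R^{LK^4+1}.$$
Let $h(Y)$ be the coordinate vector of the projection of $Y-I/2$ onto the range of $E$. Write $h=(V,L\xi)$ with $V$ scalar. The entries of $\xi$ are called *clocks*.

Let $\mathcal L$ be the affine space of block-diagonal matrices whose $Z$ block is $I/2$ and whose epoch blocks have the form $I/2+E(h)$. Each answer of the oracle is built from an affine function $s$ with $s(Y_k)=0$ and gradient parallel to $\mathcal L$. The answer is either $s$ alone or a *batch*
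$$s+v_l\bullet(Y-I/2),\quad l=1,\dots,q,\qquad\text{where }\ \sum_lv_l=0,\quad v_l\bullet(Y_k-I/2)=0, \tag{3.2}$$
and the matrices $v_l$ are supported on block $Z$.

**LEMMA 3.1.** *Every center lies in $\mathcal L$. For each epoch block, $\|h\|<R$ on the interior of $\Omega_0$. The corresponding block of $\nabla\phi_0(\bar Y_k)$ is $\mu E(h)$, where $h=h(\bar Y_k)$ and $\mu=8/(1-\|h\|^2/R^2)$. The bracket in (2.1) is at least $\frac\mu2\|h(Y)-h(\bar Y_k)\|^2$.*

*If the coordinates $\chi$ that occur in cuts form a vector of norm $o(1)$ at $\bar Y_k$, then the $X$ block of $\nabla\phi_0(\bar Y_k)$ has norm $o(1)$.*

*Proof.* The nonzero eigenvalues of $E(h)$ are $\pm\|h\|/\sqrt{2w}$, each with multiplicity $w$. Duality of the trace and spectral norms gives $\|h(Y)\|<R$. On $\mathcal L$, the block contributes $-2w\ln(R^2-\|h\|^2)$ plus a constant to $\phi_0$, and its matrix gradient is $\mu E(h)$.

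Let $Y'$ be the orthogonal projection of an interior point $Y$ onto $\mathcal L$. Then $0\prec Y'\prec I$ and $\nabla\phi_0(Y')$ is parallel to $\mathcal L$, so convexity gives $\phi_0(Y')\le\phi_0(Y)$. The projection preserves the slacks of single cuts and replaces those of a batch by their mean. Hence $\phi_k(Y')\le\phi_k(Y)$, and $\bar Y_k\in\mathcal L$.

The projection does not increase the bracket in (2.1) either. Put $\Delta=h(Y)-h$, $y=R^2-\|h\|^2$, and $y'=R^2-\|h+\Delta\|^2$. After projection, the block contributes
$$2w\big[\omega(y'/y)+\|\Delta\|^2/y\big]\ge\tfrac\mu2\|\Delta\|^2$$
to the bracket.

Finally, setting the unused coordinates $\chi$ of $\bar Y_k$ to zero changes no slack, so it cannot decrease $\phi_0$. Since $\nabla^2\phi_0\succeq8I$, the $X$ block of $\bar Y_k-I/2$ has norm $o(1)$. The same is then true of the gradient. □

**Parameters.** Put
$$n_{\max}=B\Big\lfloor\frac{m^2}{BK^{10}}\Big\rfloor,\qquad \hat p=\min\Big\{p,\Big\lfloor\frac{n_{\max}}{K^3}\Big\rfloor\Big\},\qquad\nu_{\max}=\frac{\hat p\,n_{\max}R^2}{K^5\epsilon^2}.$$
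Then $\nu_{\max}\ge4m$ and
$$\frac{c\,m^3p}{K^{38}\epsilon^2}\le\nu_{\max}\le e^{5L}. \tag{3.3}$$
A new epoch is started as long as $\nu_k\le\nu_{\max}$ and fewer than $L^4$ epochs have been played. Its parameters depend on the value $\nu$ of $\nu_k$ at its start.

**LEMMA 3.2.** *There are integers $5\le D\le L$ and $1\le q\le p$, and a multiple $n$ of $B$ with $qK^3\le n\le n_{\max}$, such that the numbers*
$$\mu_0=\frac{\nu}{R^2},\quad N_i=nqK^{2(i-1)},\quad a_i=\sqrt{\frac{N_i}{\mu_0}}\ \ (1\le i\le D),\quad t=\frac{a_1}{KB},\quad g=\frac{Bq}{t\mu_0R}$$
*satisfy*
$$\frac\nu B\le N_D\le\frac{2\nu}B,\qquad t\ge B^3\epsilon,\qquad na_1^2\le1,\qquad gnK^2=\frac{B^2K^3a_1}R\le B^{-6}. \tag{3.4}$$

*Proof.* Let $P_0=K^3\max\{1,\nu\epsilon^2/R^2\}$. Take the largest $D$ for which $P:=\nu/(BK^{2(D-1)})$ is at least $P_0$. We have $D\ge5$ because $\nu/P_0\ge m/K^3$, and $D\le L$ by (3.3). Also $P<K^2P_0\le\hat p\,n_{\max}$.

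If $P\le n_{\max}$, take $q=1$ and $n=B\lceil P/B\rceil$. Otherwise take $n=n_{\max}$ and $q=\lceil P/n\rceil\le\hat p$. In both cases $P\le nq\le2P$, which gives the first two assertions of (3.4).

If $P_0=K^3$, then $q=1$ and $n\le2K^5$, so $na_1^2=n^2R^2/\nu\le1$. Otherwise $a_1^2\le2K^5\epsilon^2$, and $na_1^2\le1$ because $\epsilon\le1/m$. The last assertion follows from $a_1/R=\sqrt{N_1/\nu}\le K^{-4}$. □

We also put $N_0=q$, $a_0=t$, and $W=\lceil\nu/L^6\rceil$. Note that $a_{i+1}\ge Ka_i$ for all $i\ge0$.

Each epoch receives its own epoch block, $nK^2$ unused coordinates $\chi$, and a subspace $\mathcal Z$ of block $Z$. This subspace has dimension $nB^6$ and is orthogonal to those used earlier. There is enough room because $L^4n_{\max}K^2=o(m^2)$.

Epoch $e$ defines a translate $U=U_e$ of its coordinate $V$, and a translate $x$ of each of its coordinates $\chi$. Put $U_0=\operatorname{Tr}(Y^O)/m_0$, where $Y^O$ is the $O$ block. During epoch $e$ we write
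$$u=U_{e-1},\qquad b=\sigma+U-g\sum x,$$
where the sum is over the $nK^2$ coordinates of the epoch. If $f$ is an affine function divided by $u$, the *cut given by $f$* is $s=u\,(f-\beta)$ with $\beta=f(Y_k)$.

**Rounds.** A *round* $\mathcal Q$ is a sequence of answers with an associated function $f_{\mathcal Q}$.

- A round of level $0$ is one batch (3.2), built from the cut given by $f_{\mathcal Q}$. The $v_l\in\mathcal Z$ are chosen in Lemma 4.4.
- A round of level $i\ge1$ plays in succession its *children*, which are rounds of level $i-1$. It has $n$ children if $i=1$ and $K^2$ otherwise. After every $B$th child, it returns the single cut given by $f_{\mathcal Q}$. It ends with a *tail* of $N_i/B$ further calls, each answered by the single cut given by $f_{\mathcal Q}$.

A round of level $i$ thus contains $N_i$ batch cuts and at most $2iN_i/B\le N_i$ other cuts.

Every round of level $i<D$ has a *marker* $\pm\zeta_{i,\alpha,\pi}$. Here $\alpha$ is the position of the round among the children of its parent. The parent has position $2\pi-1$ or $2\pi$ among its own siblings, and the sign is $+$ in the first case and $-$ in the second. The rounds of level $D$ in an epoch count as siblings. Lemma 4.1 will show that there are at most $K^2$ of them.

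For $i\ge1$, the variable $\zeta_{i,\alpha,\pi}$ is a clock. For $i=0$, it is a difference $x-x'$. Different triples use different coordinates. We set
$$f_{\mathcal Q}=\frac{b+\text{sum of the markers of }\mathcal Q\text{ and its ancestors}}{u}.$$

**One epoch of the oracle.** Throughout, $Y_k$ denotes the current query.

**Step 1.** Treat the coordinates $\chi$ of the epoch in turn. While $|\chi(Y_k)|>2t$, return whichever of $\chi\ge\chi(Y_k)$ and $\chi\le\chi(Y_k)$ retains the value $0$. Next, change the sign of $\chi$ if necessary so that $\chi(Y_k)\le0$, define $x=\chi-\chi(Y_k)$, and return $x\ge0$. Then return $x\le x(Y_k)$ for as long as $x(Y_k)\ge t$.

**Step 2.** Define $U=V-V(Y_k)$ and return $U\ge0$.

**Step 3.** Repeat $2W$ times: if $u\le U/2$ at $Y_k$, go to Step 5, and otherwise return the cut given by $b/u$.

**Step 4.** If $u\le U/2$ at $Y_k$, go to Step 5. Otherwise play two rounds of level $D$ and repeat Step 4.

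**Step 5.** Return the *closing cut* $\sigma+\beta'U-u$, with $\beta'$ chosen so that it vanishes at $Y_k$.

The cuts of Steps 1 and 2 are called *walls*. Those of Steps 3 and 4 are called *working cuts*.

**LEMMA 3.3.** *Step 1 makes $O(L^2)$ cuts per coordinate. Afterwards the lower walls lie at $x\le0$, the upper walls lie at $x\ge t$, and $0\le x\le L^3t$ on $\Omega_k$. The coordinates $\chi$ treated so far, over all epochs, form a vector of norm $o(1)$ on $\Omega_k$.*

*Proof.* The positions of the walls follow from Step 1. The last assertion follows from the bound on $x$, because an epoch contributes at most $nK^2(2L^3t)^2\le4L^6/B^2$ to the squared norm. We prove the remaining assertions by induction over the coordinates.

Each of the two loops keeps a fixed value $\chi^\circ$ at distance at least $t/2$ from all walls on $\chi$. This value is $\chi=0$ in the first loop and $x=t/2$ in the second. Consider
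$$\gamma_k=\min\{\phi_k(Y):\chi(Y)=\chi^\circ\}-\phi_k^*\ge0 .$$
At the start of a loop, modify the center by setting $\chi=\chi^\circ$ and setting all untreated coordinates of block $X$ to zero. This raises $\phi_0$ by at most $o(1)$ and affects no cuts except the walls on $\chi$. Hence $\gamma_k$ is at most $1$ plus $CL$ times the number of those walls.

A cut at distance $d$ from $\chi^\circ$ increases $\gamma_k$ by at most $\ln(\rho_j/d)$, by Lemma 2.1(iii). For the first cut on either side, this is $O(L)$. For a later cut, let $d'>d$ be the distance of the preceding cut on the same side. That cut has slack $d'-d$ at $Y_k$ and slack greater than $\rho_j$ at $\bar Y_{k+1}$. By (2.1) and Lemma 2.1(i), (iii), we obtain $\rho_j\le C(d'-d)$. Bernoulli's inequality then gives
$$\ln(\rho_j/d)\le C\ln(d'/d)-1 .$$
The logarithms telescope to $O(L)$. The first loop therefore has $O(L)$ cuts, and the second has $O(L^2)$.

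At the end, $x(\bar Y_k)\le5t/4$, so the wall $x\ge0$ has multiplier at least $4/(5t)$. By Lemma 3.1 and optimality in the direction $\chi$, the multipliers of the upper walls sum to at least $1/(2t)$. One of these walls therefore lies at $x\le CL^2t\le L^3t$. □

In Step 2 the center has $h=0$, so $|U-V|\le0.08$. From then on, Lemma 3.3 and (3.4) give the following bounds on $\Omega_k$:
$$0\le u,U\le R+1,\qquad0\le g\sum x\le t/B^5,\qquad|u f_{\mathcal Q}-b|\le R/\sqrt L+1. \tag{3.5}$$

**The feasible set.** Let $Y^*\in\mathcal L$ have $O$ block $2\epsilon I$. For every epoch played, let it have $U=2\epsilon$, $\xi=0$, and $x=2\epsilon$ for all $x$. All other components of $Y^*-I/2$ are zero. The eigenvalues of $Y^*$ outside block $O$ lie in $[1/4,3/4]$. We take
$$\Gamma=\{Y:\|Y-Y^*\|\le\epsilon\}\subset\Omega_0 .$$
Every wall has a unit gradient and slack at least $2\epsilon$ at $Y^*$. All markers vanish at $Y^*$. Hence working cuts with $0<\beta\le5$ and closing cuts with $|\beta'|\le1$ satisfy
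$$20\epsilon\le s(Y^*)\le32\epsilon. \tag{3.6}$$

## 4. Motion of the centers.

Fix an epoch. Let $\Lambda$ be the sum of the multipliers of its working cuts, and let $\mu$ be the number that Lemma 3.1 associates with its block. During Steps 3 and 4, the optimality conditions for $V$ and for a clock $\xi$ read
$$\mu V=\frac1U+\Lambda,\qquad\mu L^2\xi=\sum\pm\lambda_j. \tag{4.1}$$
The second sum is over the cuts in which $\pm\xi$ occurs.

**LEMMA 4.1.** *All working cuts have $0<\beta\le5$, and $-1\le\beta'\le1/2$. The epoch has $O(\nu)$ cuts, of which $O(\nu/L^6)$ are not batch cuts.*

*Whenever a working cut other than the first $W$ is made, we have $\beta\ge1/2$, we have $u\ge R/4$ at both the center and the query, and*
$$\frac{\mu_0}{2L^6}\le\frac\Lambda R\le\mu\le C\mu_0. \tag{4.2}$$

*Let $\bar s=b-\bar\beta u$ be the mean of the last $W$ cuts of Step 3. During Step 4,*
$$\phi_k(Y)-\phi_k^*\ge\frac{\mu_0}{8L^6}\Big(\|h(Y)-h(\bar Y_k)\|^2+|\bar s(Y)-\bar s(\bar Y_k)|^2\Big). \tag{4.3}$$
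*Between two centers or queries of Step 4 separated by at most $N\ge1$ cuts, every round $\mathcal Q$ of positive level satisfies*
$$\|\Delta h\|+|\Delta u|+R\,|\Delta f_{\mathcal Q}|\le L^4\sqrt{N/\mu_0}+t/B. \tag{4.4}$$

*Proof.* We use induction over the iterations of the whole run.

In Step 3, (4.1) gives $\xi=0$ and $\mu VU\ge1$. Hence $U\ge0.1$ at the center and $U\ge0.08$ at the query. The test in Step 3 then gives $0<\beta\le3$.

By (3.5), every earlier working cut has slack at most $2R$ at the center. Once $W$ of them exist,
$$\mu\ge\Lambda/R\ge W/(2R^2)\ge\mu_0/(2L^6).$$
The last quantity tends to infinity, so $\|h\|=(1-o(1))R$. A cut contains at most one clock of each level, so (4.1) gives $\|L\xi\|\le\sqrt D\,V/L$ for the vector of clocks. Thus $U=(1+o(1))R$ at the center and at the query. In particular, $U\ge0.08$ whenever Step 5 is reached, which gives the bounds on $\beta'=(u-\sigma)/U$.

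For the last $W$ cuts of Step 3, the test now gives $u\ge R/4$, and (3.5) gives $\beta\ge1/2$. Each of these cuts contributes at least $(\Delta s_j)^2/(8R^2)$ to (2.1), because its slack is at most $2R$ on $\Omega_k$. Together with Lemma 3.1, this proves (4.3).

We have $\ln\nu_k=O(L)$ by induction. Lemma 2.1(i), (iv) and (4.3) therefore give
$$\|\Delta h\|+|\Delta\bar s|\le CL^{7/2}\sqrt{N/\mu_0}.$$
Moreover, $|\Delta b|\le\|\Delta h\|+t/B^5$ and $|\Delta u|\le2(|\Delta b|+|\Delta\bar s|)$. Two rounds of level $D$ contain at most $8\nu/B$ cuts, so they change $u$ by $o(R)$. Hence $u\ge R/4$ throughout Step 4. Now (4.4) follows, and (3.5) gives $1/2\le\beta\le5$.

It remains to bound $\Lambda$ from above. Form $Y'\in\Omega_0$ from the center by giving block $O$ and the variables of earlier epochs their values at $Y^*$, and setting the unused coordinates $\chi$ to zero. All walls, and all cuts of earlier epochs, are nonnegative at $Y'$. A working cut of the present epoch satisfies
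$$s_j(Y')=s_j(\bar Y_k)+\beta_j\,(u(\bar Y_k)-2\epsilon).$$
The epoch has $O(L^2nK^2)\le\nu/B$ walls. Lemma 2.1(ii) therefore yields $\sum\beta_j\lambda_j\le C\nu/R$. There are at most $W$ working cuts with $\beta_j<1/2$, and each has slack at least $R/4$. Thus $\Lambda\le C\nu/R$, and (4.2) follows from (4.1).

The number of working cuts made so far is at most $2R\Lambda=O(\nu)$. In particular, the epoch has $O(B)\le K^2$ rounds of level $D$. The cuts outside batches number at most $\nu/B+2W+1+O(L\nu/B)$. □

A round whose marker is $\pm\zeta$ is a *user* of $\zeta$. It is *active* from the time its first cut has been made until its parent is finished, and it is *retired* afterwards. Each variable has at most one active user.

Suppose that a cut contained in an active round of level $i$ was made at the query $Y'$, and let $\mathcal P$ be the parent of that round. Within $2BN_i$ cuts, $\mathcal P$ returns a cut given by $f_{\mathcal P}$, which bounds $f_{\mathcal P}$ from below from then on. Whether or not this has happened yet, (4.4) gives
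$$R\,[f_{\mathcal P}(\bar Y_k)-f_{\mathcal P}(Y')]\ge-L^4\sqrt{2BN_i/\mu_0}-t/B\ge\begin{cases}-CL^9a_i,&i\ge1,\\-2t/B,&i=0.\end{cases} \tag{4.5}$$
For $i=0$ we used $n\ge K^3$.

The next lemma shows that slacks grow with age and that the forces exerted by retired rounds nearly cancel.

**LEMMA 4.2.** *The following statements hold at every center of Step 4.*

(a) *If $\mathcal Q$ is a finished round of level $i\ge1$, every cut contained in a child of $\mathcal Q$ has slack at least $a_i/B^3$.*

(b) *For a marker variable of level $i\ge0$, the signed sum of the multipliers of the cuts contained in its retired users has absolute value at most $N_i/a_i$.*

(c) *Every clock of level $i\ge1$ satisfies $|\xi|\le Ba_i/2$.*

*Proof.* At the first iteration of Step 4, the clocks vanish and there is nothing else to prove. Assume the statements at all earlier iterations. By (c), (4.4), and Lemma 3.3, every marker of level $i\ge0$ satisfies
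$$|\zeta|\le Ba_i \tag{4.6}$$
at the present center and at all queries of Step 4 so far.

(a) Let $Y'$ and $Y''$ be the first and last queries of the tail of $\mathcal Q$, and put $\Delta=f_{\mathcal Q}(Y'')-f_{\mathcal Q}(Y')$. The values of $f_{\mathcal Q}$ at the queries of the tail increase. At the center belonging to $Y''$, the preceding $N_i/B-1$ tail cuts therefore have slacks at most $2R\Delta$.

Their multipliers sum to at most $CL^2\mu_0Ba_i$. For $i<D$, this follows from (4.1), (4.2), and statements (b) and (c) at that iteration. For $i=D$, it follows from $\Lambda\le C\mu_0R$ and $R\le\sqrt B\,a_D$. Since $N_i=\mu_0a_i^2$, we conclude that
$$R\Delta\ge c\,a_i/(L^2B^2).$$

Consider a cut or batch given by $f_{\mathcal Q'}$, where $\mathcal Q'$ is a proper descendant of $\mathcal Q$. The query $Y'$ satisfies it, so $f_{\mathcal Q'}(Y')\ge\beta$. For a batch, this follows by averaging. Also $f_{\mathcal Q}(\bar Y_k)\ge f_{\mathcal Q}(Y'')$. By (4.6), the functions $f_{\mathcal Q'}$ and $f_{\mathcal Q}$ differ by at most $CBa_{i-1}/R$ at $Y'$ and at $\bar Y_k$. The slack is therefore at least
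$$\tfrac14R\Delta-CBa_{i-1}\ge a_i/B^3 .$$

(b) A finished round $\mathcal G$ of level $i+2$ contains exactly two users of the variable. They lie in consecutive children of $\mathcal G$ and have opposite signs. Pair their cuts in order of appearance.

The functions giving two paired cuts differ from $f_{\mathcal G}$ only by markers of level at most $i+1$. Their queries are at most $4N_{i+1}$ cuts apart. By (4.4) and (4.6), their slacks at $\bar Y_k$ differ by at most $CBa_{i+1}$.

Let $l\ge i+2$ be the level of the largest finished round that contains $\mathcal G$. By (a), the two multipliers differ by at most $CB^7a_{i+1}/a_l^2$. There are at most $K^2$ maximal finished rounds of level $l$. Together they contain at most $K^{2(l-i-1)}=a_l^2/a_{i+1}^2$ rounds of level $i+2$, each with at most $2N_i$ pairs. Summing over $l$, the pairs contribute at most $CLB^7N_i/a_{i+1}$.

At most two retired users lie in no finished round of level $i+2$. By (a), they contribute at most $4B^3N_i/a_{i+1}$. Since $a_{i+1}\ge B^8a_i$, statement (b) follows.

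(c) If $\xi$ has no active user, then (4.1), (4.2), and (b) give $|\xi|\le2L^4a_i$. Otherwise we may assume by symmetry that the active user has marker $+\xi$. The same argument gives $\xi\ge-2L^4a_i$.

Just before the first cut of this user, we had $|\xi|\le2L^4a_i$. By (4.4), $|\xi|\le CL^4a_i$ at all its queries. By (4.5) and (4.6), each of its cuts now has slack at least $\xi-CL^9a_i$.

If $\xi>Ba_i/2$, these slacks exceed $Ba_i/4$, so the multipliers sum to at most $8N_i/(Ba_i)\le\mu_0a_i$. Then (4.1), (4.2), and (b) give $\xi\le4L^4a_i$, a contradiction. □

We now turn to the coordinates $x$, which carry the batches.

**LEMMA 4.3.** *At every center of Step 4, a coordinate $x$ that has no positive sign in the marker of an active batch satisfies $x\le Ct/(L^2q)$. Every active batch has slack at least $ct/B$. The batch cuts of the epoch satisfy*
$$\sum\lambda_j^2\le B^5nq/t^2. \tag{4.7}$$

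*Proof.* Let $\Lambda_-$ and $\Lambda_+$ be the total multipliers of the lower and upper walls on $x$. Let $\Lambda_{\rm act}$ be the signed total multiplier of the active batch whose marker contains $x$, or zero if there is none. Optimality, Lemma 3.1, and Lemma 4.2(b) give
$$|\Lambda_--\Lambda_++\Lambda_{\rm act}-g\Lambda|\le2q/t. \tag{4.8}$$
By (4.2) and Lemma 3.3,
$$L^4q/(2t)\le g\Lambda\le CBq/t,\qquad\Lambda_-\le CL^2/x .$$
If $\Lambda_{\rm act}\le0$, the first assertion follows.

Now let an active batch have marker $x-x'$ and slack $s$. At its query, both coordinates were at most $Ct/L^2$, and $x'$ still is. By (4.5), $s\ge x-Ct/L^2$.

If $x>t/2$, then $\Lambda_-+\Lambda_{\rm act}\le CL^2q/t$, contrary to (4.8). So $x\le t/2$, and hence $\Lambda_+\le CL^2/t$. Now (4.8) gives $q/s\le CBq/t$, as required.

At most $n$ batches are active, and they contribute at most $CB^2nq/t^2$ to (4.7). Group the retired batches according to the largest finished round containing them. By Lemma 4.2(a), they contribute at most
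$$\sum_{l=1}^DK^2N_lB^6/a_l^2=DK^2B^6\mu_0=DB^4nq/t^2 .$$
This proves (4.7). □

So far we have used no property of the $v_l$ other than (3.2). We now choose them.

**LEMMA 4.4.** *For every batch, the $v_l\in\mathcal Z$ can be chosen so that (3.2) holds, $\|v_l\|\le1$, and A5 holds with $\tau=1$.*

*Proof.* Let $s$ be the unperturbed cut, and let $r$ be the $\bar H_k^{-1}$-norm of its gradient. We first show that $r\le Ct/q$. Write
$$s=(\beta/\bar\beta)\,\bar s+(1-\beta/\bar\beta)\,b+\text{markers}.$$
Expand (4.3) to second order at the center. It shows that the gradients of $\bar s$, of $U$, and of the sum of the clock markers have $\bar H_k^{-1}$-norm at most
$$CL^3/\sqrt{\mu_0}=CL^3KBt/\sqrt{nq}\le t/q .$$

Because of the walls $x\ge0$, the gradient of a linear function $\sum\alpha_xx$ has $\bar H_k^{-1}$-norm at most $(\sum\alpha_x^2\,x(\bar Y_k)^2)^{1/2}$. For the marker $x-x'$, this is at most $t/q$ by Lemma 4.3. For $g\sum x$, it is at most
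$$gK\sqrt n\,Bt=\frac{B^3K^2a_1t}{R\sqrt n}\le\frac{B^3K^2t}n\le\frac tq,$$
by (3.4). Thus $r\le Ct/q$.

The cuts of an earlier batch have equal slacks at the center, and their perturbations sum to zero. Hence $\mathcal Z$ is invariant under $\bar H_k$, which acts there as $8I+\sum\lambda_j^2v_jv_j^T$. By induction, $\|v_j\|\le1$. By (4.7), at least half of the $nB^6$ eigenvalues on $\mathcal Z$ are at most
$$8+2q/(Bt^2)\le3q/(Bt^2).$$
In the span of their eigenvectors, choose a subspace of dimension $2q$ orthogonal to $Y_k-I/2$.

We next use the classical fact that an ellipsoid has a spherical section of half its dimension. Diagonalize the form $v\bullet\bar H_k^{-1}v$ on the chosen subspace, with eigenvalues $\theta_1\le\dots\le\theta_{2q}$. Put $\theta=\theta_q$, so that $\theta\ge Bt^2/(3q)$. The plane spanned by the $l$th and $(q+l)$th eigenvectors contains a unit vector $e_l$ on which the form equals $\theta$. The vectors $e_1,\dots,e_q$ are orthogonal in both inner products. Set
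$$v_l=\gamma\Big(e_l-\frac1q\sum_{l'}e_{l'}\Big),\qquad\gamma^2=\frac{qr^2}\theta\le\frac CB\le1 .$$
Then (3.2) holds, the gradients $\nabla s+v_l$ have equal Frobenius norms, and
$$(\nabla s+v_l)\bullet\bar H_k^{-1}(\nabla s+v_{l'})=r^2+\theta\gamma^2(\delta_{ll'}-1/q)=qr^2\delta_{ll'} .$$
The Gram matrix of the unit normals is therefore a multiple of the identity. □

## 5. Potential estimates and complexity.

We must still show that the epochs produce many cuts. To do so, we estimate
$$G_k=\phi_k(Y^*)-\phi_k^*$$
in two ways. The batches make $G_k/\nu_k$ large. The closing cuts, however, force the average contribution of old epochs to be bounded. Recent epochs must therefore contain a definite share of all the cuts.

**LEMMA 5.1.** *At the end of the last epoch, $\nu_k>\nu_{\max}$.*

*Proof.* By (3.6) and Lemma 4.1, the point $Y^*$ is interior to every $\Omega_k$. By Lemma 2.1(iii),
$$G_{k+1}-G_k\ge\sum\big(\ln(\rho_j/s_j(Y^*))-2\big),$$
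where the sum is over the new cuts. For a batch cut, the summand is at least $\ln L$, by Lemma 4.3, (3.4), and (3.6). For any other cut it is at least $-CL$, by Lemma 2.1(ii). Block $O$ gives
$$G_0\ge m_0\ln(1/(8\epsilon))\ge2m\ln L .$$

Let $\nu^{(e)}$ and $G^{(e)}$ be the values at the end of epoch $e\le L^4$, and put $\nu^{(0)}=2m$. By Lemma 4.1, only $O(\nu^{(e)}/L^2)$ of the cuts made so far lie outside batches. Hence
$$G^{(e)}\ge\tfrac12\nu^{(e)}\ln L. \tag{5.1}$$

Now let $e\ge2L$, and write
$$G^{(e)}=\phi_0(Y^*)-\phi_0(\bar Y_k)+\sum_j\ln\frac{s_j(\bar Y_k)}{s_j(Y^*)} .$$
The closing cuts imply $U_{i-1}\le\sigma+U_i/2$ for $1\le i\le e$. Therefore $U_i\le3\sigma$ at the center for $0\le i\le e-2L$. The arithmetic-geometric mean inequality in block $O$ gives
$$\phi_0(Y^*)-\phi_0(\bar Y_k)\le m_0\ln\frac{3\sigma}{2\epsilon}+O(m)=O(m).$$

Consider an epoch $i\le e-2L$. It has an even number of rounds of level $D$, so all markers cancel in the sum of its working cuts. Their mean slack is therefore at most $\sigma+U_i\le4\sigma$. By (3.6) and the concavity of the logarithm, they contribute at most $C$ each on average.

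Every other cut contributes at most $CL$. Thus
$$G^{(e)}\le C\nu^{(e)}+CL\big(\nu^{(e)}-\nu^{(e-2L)}\big). \tag{5.2}$$

For large $L$, (5.1) and (5.2) give $\nu^{(e)}\ge(1+1/L)\,\nu^{(e-2L)}$. If all $L^4$ epochs are played, the final value is at least $(1+1/L)^{L^3/2}$, which exceeds $\nu_{\max}$ by (3.3). If fewer are played, the conclusion holds by the stopping rule. □

**THEOREM 5.2.** *There is an absolute constant $\kappa$ with the following property. Let $m\ge2$, $0<\epsilon\le1/m$, $\ln^\kappa(m/\epsilon)\le m$, and $1\le p\le m^2$. Fix any deterministic rule for choosing the queries of section 2.*

*Then there are a ball $\Gamma\subset\Omega_0$ of radius $\epsilon$ and a separation oracle for $\Gamma$, returning at most $p$ cuts per call, such that A5 holds with $\tau=1$ throughout the run and the method makes at least*
$$\frac{m^3p}{\epsilon^2\ln^\kappa(m/\epsilon)}$$
*oracle calls.*

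*Proof.* For large $\kappa$, the hypotheses imply (3.1). Run the construction against the given rule.

By (3.4) and Lemmas 4.1 and 4.4, the gradient of a working or closing cut has norm at most $11$. By (3.6), each such cut is strictly positive on $\Gamma$, as is each wall. Thus all cuts are valid, and no query made during the epochs lies in $\Gamma$.

The queries are distinct, because each lies on a cut that later queries satisfy strictly. The recorded answers, after normalization, therefore define an oracle at these points. At any other point outside $\Gamma$, let the oracle return one separating cut. Assumption A5 holds with $\tau=1$ for single cuts trivially, and for batches by Lemma 4.4.

By Lemma 5.1, at least $\nu_{\max}/2$ cuts are made. The tails of the rounds of level $1$ supply one single cut for every $B$ batch cuts. Hence there are at least $\nu_{\max}/(2B+2)$ calls, and (3.3) completes the proof. □

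We finish with the matching upper bound. In [10], A5 is used to pass from the largest eigenvalue of the Gram matrix to its mean. We avoid that step by estimating the total squared slack of a batch directly.

**THEOREM 5.3.** *Let $\Gamma\subset\Omega_0$ be convex and contain a ball of radius $\epsilon$. For every oracle returning at most $p$ cuts per call, the method stops after $O(m^3p\,\epsilon^{-2}\ln(2p/\epsilon))$ cuts. Neither A4 nor A5 is required.*

*Proof.* Normalize the cuts to have unit gradients, regarded as vectors in $\mathbb R^{\bar m}$. Every slack is then at most $\sqrt m$ on $\Omega_0$. As in [10], it follows that on the interior of $\Omega_k$,
$$\nabla^2\phi_k\succeq Q_k:=8I+\frac1m\sum_j\nabla s_j\nabla s_j^T .$$

Put $d=\bar Y_{k+1}-Y_k$. Strong convexity and Lemma 2.1(i), (iii) give
$$\phi_k^*+1\ge\phi_k(Y_k)\ge\phi_k(\bar Y_{k+1})-p_k+\tfrac12d^TQ_kd .$$
Thus $d^TQ_kd\le4p_k$. With the sum taken over the new cuts, we also have $d^T(Q_{k+1}-Q_k)d=\frac1m\sum\rho_j^2\le p_k$. Hence $d^TQ_{k+1}d\le5p$.

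The matrix $F=I-Q_{k+1}^{-1/2}Q_kQ_{k+1}^{-1/2}$ satisfies $0\preceq F\prec I$. Therefore
$$\frac1m\sum\rho_j^2\le5p\,\lambda_{\max}(F)\le-5p\ln\det(I-F)=5p\ln\frac{\det Q_{k+1}}{\det Q_k}.$$
Summing over the iterations and bounding the determinant by the trace, we obtain
$$\sum_j\rho_j^2\le5pm\bar m\ln\Big(1+\frac{\nu_k}{8m\bar m}\Big). \tag{5.3}$$

Lemma 2.1(iii) gives $\phi_k^*\ge2m\ln2-\sum_j\ln\rho_j$. Evaluation at the center of the ball gives $\phi_k^*\le\nu_k\ln(1/\epsilon)$. So the numbers $\rho_j$, together with $2m$ copies of $1/2$, have geometric mean at least $\epsilon$. By (5.3),
$$\nu_k\epsilon^2\le\frac m2+5pm\bar m\ln\Big(1+\frac{\nu_k}{8m\bar m}\Big).$$
This implies the stated bound. □

**COROLLARY 5.4.** *On the instance of Theorem 5.2, the method that admits all cuts makes at least $cp/\ln^{\kappa+1}(m/\epsilon)$ times as many oracle calls as the method that admits one arbitrary cut from each answer.*

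*Proof.* Apply Theorem 5.3 with $p=1$ to the second method. □

The variation in batch size is necessary for this slowdown. If every answer has exactly $p$ cuts, Theorem 5.3 bounds the number of calls by $O^*(m^3/\epsilon^2)$.

Theorem 3.9 of [10] bounds the recentering after $p_k$ cuts by $O(p_k\ln(2p_k))$ Newton steps, without using A4 or A5. Every iteration of that algorithm solves at least one linear system with the Hessian of the potential. In the range of Theorem 5.2, the worst-case number of such systems is therefore also $m^3p/\epsilon^2$, up to logarithms.

For diagonal matrices, the proof of Theorem 5.3 applies with $m$ in place of $\bar m$. It gives $O^*(m^2p/\epsilon^2)$ cuts for arbitrary batches, which improves the bounds of [4, 11] by a factor $p$. Our lower bound uses nondiagonal blocks, and we do not claim it for that case.
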